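\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\bP}{\mathbb{P}}

\begin{document}

\title[A Limit of Probabilistic Robustness Analysis]{A Limit of Probabilistic
Robustness Analysis for FIR Uncertainty Bounded in the $H_\infty$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much conservativeness radially symmetrical sampling can remove
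when the uncertainty is a filter of high order. The requirement is stability and
the plant is fixed and stable. The uncertainty is a block diagonal real FIR filter
of order $n$, with non-repeated square blocks of total size $m$, measured in the
$H_\infty$ norm. Let $r_*<\infty$ be the margin given by the structured singular
value. For $\eta\ge Cn^{-2}$, we prove that a uniformly drawn direction
destabilizes the loop at every radius between $(1+\eta)r_*$ and a fixed upper
bound, except with probability $\exp(-cn\eta^{2m})$. Hence, on a bounded range of
radii $r\ge r_*$, the robustness function of Chen, Zhou and Aravena is within
$O(n^{-1/(2m)})$ of $r_*/r$, a guarantee that follows from $r_*$ alone. The margin
of Barmish, Lagoa and Tempo at a fixed risk is within $O(n^{-1/(2m)})$ of $r_*$.
Examples show that the exponent is exact for every such block structure.
\end{abstract}

\maketitle

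\section{Introduction}

A deterministic robustness margin is set by the worst uncertainty instance,
however unlikely that instance may be. Probabilistic analysis offers the designer
a larger margin in return for a small risk. Its value depends on how much larger
the margin becomes.

Barmish, Lagoa and Tempo \cite{BLT} measured this trade with a \emph{robustness
function} based on uniform sampling of a norm ball. Sample reuse computes it with
a number of simulations linear in the dimension \cite{CZA2}. Chen, Zhou and Aravena
\cite{CZA} observed that uniform samples crowd near the surface of the ball, and
proposed to draw a uniform direction and a uniform radius separately. The
resulting measure is less conservative, and the number of simulations needed to
evaluate it does not depend on the dimension. Their framework expressly admits
the $H_\infty$ norm. It therefore appears well suited to unmodeled dynamics,
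whose faithful description takes many parameters.

We show that in this setting the gain disappears as the order of the uncertainty
grows. Consider robust stability of a fixed stable plant under real finite impulse
response (FIR) uncertainty of order $n$, with non-repeated square blocks of total
size $m$. On a bounded range of radii, the measure of \cite{CZA} improves on what
the structured singular value \cite{Doyle} already guarantees by only
$O(n^{-1/(2m)})$. No other distribution of the radius avoids this, and for every
such block structure there are plants that attain the rate.

The closest earlier work on dynamic uncertainty is that of Lagoa, Sznaier and
Barmish \cite{LSB} and Sznaier, Lagoa and Mazzaro \cite{SLM}, who give algorithms
for sampling subsets of $H_\infty$ and apply them to risk-adjusted analysis. We
know of no earlier result that identifies the limit of the robustness functions
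over FIR balls of growing order, or a rate. Our proofs borrow three ideas. Adding
a localized polynomial to force a local event is the barrier method, used by
Nazarov and Sodin \cite{NS} for Gaussian fields. Locating extreme values through
the value and slope on a fine grid is standard for random polynomials; see
\cite{YZ}. In place of the independence available there, we use symmetrization in
the manner of Anderson \cite{And}.

Our notation is as follows. The Euclidean norm of a vector and the largest
singular value of a matrix are both written $|\cdot|$. The letter $i$ is the
imaginary unit, $z$ is the unit delay, and $\vol$ is Lebesgue measure. Positive
constants $c,C$ may change from line to line and never depend on $n$.

\subsection{The Peak Effect of Dynamic Uncertainty}
The following count is heuristic, but it explains the exponent. The plant stays
within about $\eta$ of its worst case on a frequency band of width $\sqrt\eta$.
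This band holds about $n$ frequencies spaced $\sqrt\eta/n$ apart. At each one, the
chance that a random filter has a peak aligned to within $\eta$ with the worst
perturbation is of order $\eta^{2m}$. Instability should thus set in when
$n\eta^{2m}$ reaches one. A proof must overcome three obstacles: the coefficients
of the filter are dependent, the stabilizing filters do not form a convex set, and
a loop gain above one does not by itself imply instability.

Section 2 describes the model. Section 3 states the lower bound on the risk and
its consequences, and Section 4 gives matching examples. All proofs are collected
in the appendices.

\section{Modeling Dynamic Uncertainty}

Fix block sizes $m_1,\dots,m_k$ and put $m=m_1+\dots+m_k$. Let $\cM$ be the space
of complex block diagonal matrices with square blocks of these sizes. The
uncertainty space $\cV_n$ consists of the filters
\[
\Delta(z)=\Delta_0+\Delta_1z+\dots+\Delta_nz^n,\qquad
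\Delta_0,\dots,\Delta_n\in\cM\ \text{real},
\]
with norm $\|\Delta\|=\max_{|z|=1}|\Delta(z)|$. Its unit ball is $\cB$ and its
dimension is $d=(n+1)\sum m_j^2$.

The plant $M(z)$ is a real rational $m\times m$ matrix without poles in $|z|\le1$.
We call $\Delta$ \emph{stabilizing} if $\det(I-M(z)\Delta(z))\ne0$ for $|z|\le1$,
and \emph{destabilizing} otherwise. The structured singular value $\mu(A)$ is the
largest spectral radius of $AX$ over $X\in\cM$ with $|X|\le1$. The maximum is
attained at a unitary $X$ \cite{Doyle}. Throughout, we assume that
\[
r_*=\Big(\max_{|z|=1}\mu(M(z))\Big)^{-1}
\]
is finite. Every $\Delta$ with $\|\Delta\|<r_*$ is stabilizing, by the argument
principle applied to $\det(I-tM\Delta)$, $0\le t\le1$.

\subsection{Existing Robustness Functions}
Let $\boldsymbol\Delta$ be uniform on $\cB$. The direction
$U=\boldsymbol\Delta/\|\boldsymbol\Delta\|$ is uniform on the surface of $\cB$ in
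the sense of \cite{CZA}, and is independent of $\|\boldsymbol\Delta\|$. Put
\[
\bP(r)=\Pr\{r\boldsymbol\Delta\text{ is stabilizing}\},\qquad
\sP(r)=\frac1r\int_0^r\Pr\{\rho U\text{ is stabilizing}\}\,d\rho .
\]
The robustness functions of \cite{BLT} and \cite{CZA} are, respectively,
\[
\underline{\bP}(r)=\inf_{0<\rho\le r}\bP(\rho),\qquad
\underline{\sP}(r)=\inf_{0<\rho\le r}\sP(\rho).
\]
For a risk $\alpha\in(0,1)$, define the corresponding margins
\[
r^{\mathrm u}_\alpha=\sup\{r:\underline{\bP}(r)\ge1-\alpha\},\qquad
r^{\mathrm s}_\alpha=\sup\{r:\underline{\sP}(r)\ge1-\alpha\}.
\]

Theorem 1 of \cite{CZA} identifies $\underline{\sP}(r)$ as the least probability
of stability over radially symmetrical uncertainties whose norm has a
non-increasing density on $[0,r]$. There is also a guarantee that needs neither
symmetry nor simulation. If $r\ge r_*$, such a density gives mass at least
$r_*/r$ to $[0,r_*)$, so the loop is stable with probability at least $r_*/r$.
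The question is how far $\underline{\sP}(r)$ can exceed this value.

\section{A Lower Bound on the Risk}

Our main result bounds the risk at all radii simultaneously.

\begin{theorem}\label{main}
Let $R>r_*$. There are $c,C>0$, depending only on $M$, $R$ and the block sizes,
such that for all $n\ge1$ and $Cn^{-2}\le\eta\le R/r_*-1$,
\[
\Pr\{\rho U\text{ is stabilizing for some }\rho\in[(1+\eta)r_*,R]\}
\le\exp(-cn\eta^{2m}).
\]
The same bound holds with $\boldsymbol\Delta$ in place of $U$.
\end{theorem}

The proof is in Appendix A. It needs no genericity of the plant: the worst
frequency may be $0$ or $\pi$, and the critical eigenvalue may be multiple.

The theorem covers every way of choosing the radius. If $\boldsymbol\rho$ is any
random variable in $[0,R]$, even one that depends on $U$, then
\[
\Pr\{\boldsymbol\rho<r_*\}\le\Pr\{\boldsymbol\rho U\text{ is stabilizing}\}
\le\Pr\{\boldsymbol\rho<(1+\eta)r_*\}+e^{-cn\eta^{2m}}.
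\]
For the two robustness functions we obtain the following.

\begin{theorem}\label{collapse}
Let $R>r_*$. There is $C$, depending only on $M$, $R$ and the block sizes, such
that for all $n\ge1$ and $r_*\le r\le R$,
\[
\frac{r_*}{r}\le\underline{\sP}(r)\le\sP(r)\le
\frac{r_*}{r}\big(1+Cn^{-1/(2m)}\big).
\]
Moreover, for each fixed $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all
large $n$, both $r^{\mathrm u}_\alpha/r_*$ and
$(1-\alpha)r^{\mathrm s}_\alpha/r_*$ lie in $[1,\,1+C_\alpha n^{-1/(2m)}]$.
\end{theorem}

Appendix B contains the proof. In the limit, the margin of \cite{CZA} exceeds that
of \cite{BLT} by exactly the factor $1/(1-\alpha)$, whatever the plant. This
factor merely counts the samples whose norm is below the deterministic margin.

\section{Examples}

We next show that the exponent cannot be improved. Let $g$ be a real rational
scalar function without poles in $|z|\le1$. Suppose that $|g(e^{i\om})|$ attains
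its maximum over $[0,\pi]$ at a single point $\om_*\in(0,\pi)$, with value $1$ and
negative second derivative. One such function is $g(z)=(1-z^2)/2$. Let $e_j$ be
the first coordinate vector of the $j$-th block, and put
$x=k^{-1/2}(e_1+\dots+e_k)$.

\begin{theorem}\label{sharp}
For any block sizes, the plant $M=g\,xx^{T}$ has $r_*=1$, and there is $C$ such
that for all $n\ge1$ and $\eta\ge1/n$,
\[
\Pr\{\rho U\text{ is destabilizing for some }\rho\in[0,1+\eta]\}\le Cn\eta^{2m}.
\]
For each fixed $\alpha\in(0,1)$, both $r^{\mathrm u}_\alpha-1$ and
$(1-\alpha)r^{\mathrm s}_\alpha-1$ are of exact order $n^{-1/(2m)}$ as
$n\to\infty$.
\end{theorem}

This is proved in Appendix C. When $m=1$ it covers, after scaling, every stable
plant with a single nondegenerate interior peak. For these plants the relative
gain over the small gain margin, apart from the factor $1/(1-\alpha)$, is of order
$n^{-1/2}$.

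The choice of norm matters. Take $m=1$ and $M=1$, and measure the filter by
$\sum|\Delta_j|$ instead. The deterministic margin is still $1$. The coefficients
of a uniform direction now have independent signs, and their squares sum to
$O(1/n)$ with probability tending to one. By the Salem--Zygmund inequality
\cite{SZ}, its $H_\infty$ norm is $O(\sqrt{\ln n/n})$ with probability tending to
one. Both probabilistic margins then grow at least as fast as $\sqrt{n/\ln n}$.

\section{Conclusion}

For robust stability under FIR uncertainty in an $H_\infty$ ball, radial sampling
has a sharp limit. What it adds to the structured singular value is at most of
order $n^{-1/(2m)}$, and this order is attained. The convergence is slow when $m$
is large, so the result is compatible with the benefits reported in \cite{CZA} for
static uncertainty. We have not treated repeated or parametric blocks, performance
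requirements, or other parametrizations of the $H_\infty$ ball.

\appendix

\section{Proof of Theorem \ref{main}}

By scaling, assume $r_*=1$. Choose $z_*=e^{i\om_*}$ with $\om_*\in[0,\pi]$ and
$\mu(M(z_*))=1$. We use two classical inequalities.

\emph{Bernstein's inequality.} For $\Delta\in\cB$, all derivatives of
$t\mapsto\Delta(e^{it/n})$, $t\in\mathbb R$, have norm at most $1$.

\emph{The Brunn--Minkowski inequality} \cite{Gardner}. For nonempty compact convex
sets $S,T$ and $0\le s\le1$,
\[
\vol((1-s)S+sT)\ge(\vol S)^{1-s}(\vol T)^s .
\]
In particular $\vol\frac12(S-S)\ge\vol S$. Also, among parallel sections of an
origin-symmetric convex set, the one through the origin is largest.

Let $Q\in\cM$ be unitary and let $v_j$ be a unit vector supported on the $j$-th
block. These will be chosen in Lemma \ref{cluster}. In an orthonormal basis
starting with $v_j$, write the $j$-th block of $X\in\cM$ as
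\[
\begin{bmatrix}a_j&b_j\\ b_j'&E_j\end{bmatrix},\qquad\text{and put}\quad
D(X)=1-\frac1k\sum_{j=1}^k\re a_j .
\]
Only $a_j$ is present if $m_j=1$. If $|X|\le1$, then
\begin{equation}\label{small}
|1-a_j|^2,\ |b_j|^2,\ |b_j'|^2\ \le\ 2(1-\re a_j)\ \le\ 2kD(X).
\end{equation}
Comparison with the $2\times2$ matrix of norms shows that, for $g>0$,
\begin{equation}\label{norm}
|a|\le y,\quad |E|\le y-g,\quad |b|,|b'|\le\beta\quad\Longrightarrow\quad
\left|\begin{bmatrix}a&b\\ b'&E\end{bmatrix}\right|\le y+\frac{\beta^2}{g}.
\end{equation}

For $\Delta\in\cV_n$ and a frequency $\om$, define
\[
F_\om(\zeta)=Q^*\Delta(e^{i\om+\zeta/n}),\qquad
J_\om\Delta=(F_\om(0),F_\om'(0))\in\cM^2 .
\]
For $0<\ep\le1$, define the real linear functionals
\[
\ell(W,Y)=1-D(W)+\frac{\ep}{2m}\re\tr(W+Y),\qquad \ell_\om=\ell\circ J_\om .
\]
If $\Delta\in\cB$, both components of $J_\om\Delta$ have norm at most $1$, so
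$|\ell_\om(\Delta)|\le1+\ep$.

We first show that a nearly maximal value of $\ell_\om$ forces instability. This
places the stabilizing filters inside a convex set, whose volume we then bound.

\subsection{A Linear Certificate of Instability}

\begin{lemma}\label{cluster}
One can choose $Q$, $v_1,\dots,v_k$ and $C_0>0$ as follows. The matrix $M(z_*)Q$
has the eigenvalue $1$, with some algebraic multiplicity $q\ge1$. For $(z,X)$ near
$(z_*,I)$ with $|z|=1$, $X\in\cM$ and $|X|\le1$, each of the $q$ eigenvalues
$\lambda$ of $M(z)QX$ near $1$ satisfies
\[
1-\re\lambda\le C_0\big(D(X)+|z-z_*|^2\big).
\]
\end{lemma}

\begin{proof}
Take a unitary $Q\in\cM$ and $x\ne0$ with $M(z_*)Qx=x$. Choose the $v_j$ so that
their span contains $x$. Let $\mathcal E$ be the set of $X\in\cM$ with $a_j=1$,
$b_j=0$ and $b_j'=0$ for all $j$. Every $X\in\mathcal E$ fixes $x$, so $1$ is an
eigenvalue of $M(z_*)QX$. Let $q$ be its least multiplicity over unitary
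$X\in\mathcal E$, and replace $Q$ by $QX$ for a minimizer $X$.

Having multiplicity at least $q$ is a system of polynomial equations in the
entries of the $E_j$. A polynomial that vanishes whenever all $E_j$ are unitary
vanishes identically. So the multiplicity is at least $q$ throughout $\mathcal E$.

Let $s(z,X)$ be the sum of the $q$ eigenvalues near $1$. It is holomorphic near
$(z_*,I)$, and $s(z_*,X)=q$ for $X\in\mathcal E$ near $I$. For $|z|=1$, every
eigenvalue of $M(z)QX$ has modulus at most $|X|$, so $\re s\le q|X|$.

Let $X^0\in\mathcal E$ be near $I$ with all $|E_j|<1$. Let $Y\in\cM$ have zero
corners $E_j$ and purely imaginary entries $a_j$. By \eqref{norm},
$|X^0+tY|\le1+O(t^2)$ for real $t$ of either sign. Hence, for every real $\theta$,
\begin{equation}\label{crit}
\frac{d}{dt}\Big|_{t=0}\re s(z_*e^{it\theta},X^0+tY)=0 .
\end{equation}
By continuity, \eqref{crit} also holds when all $|E_j|\le1$.

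Given $(z,X)$ as in the statement, write $z=z_*e^{i\theta}$ and $X=X^0+Y+Z$, where
$X^0$ and $Y$ have the above form and $Z$ carries the entries $\re a_j-1$. By
\eqref{small}, $|Y|^2\le CD(X)$ and $|Z|\le kD(X)$. Taylor's formula at
$(z_*,X^0)$ and \eqref{crit} give $q-\re s(z,X)\le C(D(X)+\theta^2)$. The left
side is the sum of the nonnegative numbers $1-\re\lambda$.
\end{proof}

\begin{lemma}\label{cert}
Take $Q$ and $v_j$ from Lemma \ref{cluster}, and let $R>1$. There are
$\delta\in(0,\frac12)$ and $C_1$ with the following property. Suppose that
$n\ge1/\delta$, $\ep\le\delta$, $|\om-\om_*|\le2\sqrt\ep$, $\Delta\in\cB$ and
\[
\ell_\om(\Delta)>1+\ep-\delta\ep .
\]
Then $\rho\Delta$ is destabilizing for every $\rho\in[1+C_1\ep,R]$.
\end{lemma}

\begin{proof}
Let $(W,Y)=J_\om\Delta$. The hypothesis says that
\[
D(W)+\ep\Big(1-\frac{\re\tr(W+Y)}{2m}\Big)<\delta\ep ,
\]
and both terms are nonnegative. Thus $D(W)\le\ep$, and the contractions $W,Y$ tend
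to $I$ as $\delta\to0$. Here and below, limits as $\delta\to0$ are uniform over
all admissible $n,\ep,\om,\Delta$.

Put $G(\zeta)=e^{-\zeta}F_\om(\zeta)$. The maximum principle, applied to
$\Delta(z)$ and $z^{-n}\Delta(z)$, gives $|G(\zeta)|\le\max(1,e^{-\re\zeta})$. We
claim that $G\to I$ locally uniformly as $\delta\to0$. By Montel's theorem it
suffices to identify each subsequential limit $G_0$. It has $G_0(0)=I$ and
$G_0'(0)=0$. The entire function $m-\tr G_0$ has nonnegative real part on the
right half-plane and vanishes to order at least two at $0$. It is therefore zero,
since otherwise its leading term would have negative real part along some ray in
that half-plane. A contraction with trace $m$ equals $I$, so $G_0\equiv I$.

Let $\Omega$ be the rectangle $-1-\ln R\le\re\zeta\le0$, $|\im\zeta|\le1$, and put
$z=e^{i\om+\zeta/n}$. For small $\delta$ and $\zeta$ near $\Omega$, let
$\lambda_1(\zeta),\dots,\lambda_q(\zeta)$ be the eigenvalues of $M(z)QG(\zeta)$
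near $1$. They tend to $1$ uniformly as $\delta\to0$, and the numbers
$e^\zeta\lambda_l(\zeta)$ are eigenvalues of $M(z)\Delta(z)$. With $w=1/\rho$, set
\[
f_s(\zeta)=\prod_{l=1}^q\Big(e^\zeta\big(1-s+s\lambda_l(\zeta)\big)-w\Big),
\qquad0\le s\le1 .
\]
This function is symmetric in the $\lambda_l$, hence holomorphic in $\zeta$. We
show that it has no zero on the boundary of $\Omega$.

On the three sides off the imaginary axis, $e^\zeta$ stays a fixed distance from
$[1/R,1]$. So there is no zero on them when $\delta$ is small.

On the fourth side, $\zeta=it$ with $|t|\le1$. The function $\varphi(t)=D(G(it))$
is nonnegative, with $\varphi(0)\le\ep$ and $|\varphi''|\le\gamma$, where
$\gamma\to0$ as $\delta\to0$. Therefore
\[
\varphi(t)\le\varphi(t)+\varphi(-t)\le2\ep+\gamma t^2 .
\]
Also $|z-z_*|^2\le8\ep+2\delta^2t^2$. For small $\delta$, Lemma \ref{cluster}
gives $1-\re\lambda_l\le10C_0\ep+t^2/6$. A zero of $f_s$ would thus imply
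$1-w\cos t\le10C_0\ep+t^2/6$. On the other hand,
\[
1-w\cos t\ge\max(1-w,\,1-\cos t)\ge\frac{1-w}2+\frac{t^2}6
\ge\frac{C_1\ep}{2R}+\frac{t^2}6 .
\]
The choice $C_1=21RC_0$ excludes such a zero.

The function $f_0=(e^\zeta-w)^q$ vanishes at the interior point $\ln w$. By the
argument principle, $f_1$ also has a zero inside $\Omega$. At that point $|z|<1$
and $\det(I-\rho M(z)\Delta(z))=0$.
\end{proof}

\subsection{The Volume of Filters Without a Certificate}

In this subsection $\delta\in(0,\frac12)$ is fixed, while $Q$ and the $v_j$ are
arbitrary. Constants depend only on $\delta$ and the block sizes. Put
$t_0=1+\ep-\delta\ep/2$. The first lemma builds real filters with a prescribed
narrow peak.

\begin{lemma}\label{bump}
There are $\ep_0,n_0,\kappa,c,C>0$ with the following property. If $\ep\le\ep_0$,
$\om\in(0,\pi)$ and $n\sin\om\ge n_0$, there is a compact set
$\cA_\om\subset\cM^2$ with $\vol\cA_\om\ge c\ep^{2m}$ on which $\ell>t_0$. Each
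point of $\cA_\om$ equals $J_\om B$ for some $B\in\cV_n$ such that
\[
|B(e^{i\theta})|\le\frac1{1+\kappa\tau^2},\qquad
|B'(e^{i\theta})|\le\frac{Cn}{1+\kappa\tau^2},
\]
for all $\theta\in[0,\pi]$, where $\tau=n|\theta-\om|$.
\end{lemma}

\begin{proof}
Put $\gamma=\delta/10$ and $\ep_0=1/8$. The number $n_0$ is chosen last.

\emph{Step 1: values and slopes.} Consider the pairs $(W,V)\in\cM^2$ such that, in
every block, the entries of $W$ satisfy
\[
\tfrac12\gamma\ep\le1-\re a_j\le\gamma\ep,\quad
|\im a_j|,|b_j|,|b_j'|\le\tfrac1{10}\gamma\sqrt\ep,\quad
|E_j-(1-\gamma)I|\le\tfrac12\gamma,
\]
and such that $|V|\le1$ and $|\im v_j^*Vv_j|\le\sqrt\ep$. These pairs have volume
at least
\begin{equation}\label{count}
c\prod_{j=1}^k\ep\cdot\ep^{1/2}\cdot\ep^{2(m_j-1)}\cdot\ep^{1/2}=c\,\ep^{2m}.
\end{equation}
We claim that they satisfy
\begin{equation}\label{quad}
|W+isV|\le1+11s^2/\gamma\qquad\text{for all real }s .
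\end{equation}
Let $|s|\le\gamma/8$ and $\beta=\gamma\sqrt\ep/10+|s|$. In each block of $W+isV$,
the first entry has real part at least $\frac12$ and at most
\[
1-\gamma\ep/2+|s|\sqrt\ep\le1-\gamma\ep/4+s^2/\gamma .
\]
Its imaginary part and the off-diagonal parts are bounded by $\beta$. So its
modulus is at most $y=1-\gamma\ep/4+s^2/\gamma+\beta^2$. The corner has norm at
most $1-3\gamma/8\le y-\gamma/4$. By \eqref{norm}, the block has norm at most
\[
1-\gamma\ep/4+s^2/\gamma+5\beta^2/\gamma\le1+11s^2/\gamma .
\]
In particular $|W|\le1$. For $|s|\ge\gamma/8$, the bound $1+|s|$ then gives
\eqref{quad}.

\emph{Step 2: an envelope.} Let $\nu=\lfloor\gamma n/8\rfloor$. The normalized
Fej\'er kernel
\[
\Phi(t)=\Big(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\Big)^2
\]
satisfies $\Phi(t)\le1/(1+c_0\nu^2t^2)$ for $|t|\le\pi$ and $\nu\ge2$, with $c_0$
absolute. Define
\[
\psi(\theta)=1-\big(1-\Phi(\theta-\om)\big)\big(1-\Phi(\theta+\om)\big).
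\]
This is an even trigonometric polynomial of degree at most $2\nu$, with
$0\le\psi\le1$, $\psi(\om)=1$ and $\psi'(\om)=0$.

For $\theta\in[0,\pi]$, the distance from $\theta+\om$ to $2\pi\mathbb Z$ is at
least $\max(|\theta-\om|,\sin\om)$. Put $u=c_0\nu^2(\theta-\om)^2$. Both values of
$\Phi$ are then at most $1/(1+u)$, and the second is at most $\frac12$ if $n_0$ is
large. Hence
\[
\psi(\theta)\le\min\Big(\frac{2+u}{2+2u},\frac2{1+u}\Big)\le\frac1{1+u/4}
\le\frac1{1+\kappa\tau^2},
\]
where $\kappa>0$ depends only on $\gamma$.

\emph{Step 3: real coefficients.} Let $\sigma\in(0,\gamma/12]$ be a constant to be
fixed shortly. A sum of $\cos2p\om$ over consecutive integers $p$ has modulus at
most $1/\sin\om$. So for large $n_0$ there is an integer $p\in[\sigma n,2\sigma n]$
with $|\sin p\om|\ge\frac12$. Put $\xi=e^{ip\om}$ and
$h=\lfloor(1-\gamma)n\rfloor$.

Hermite interpolation at $\xi$ and $\bar\xi$, with conjugate data, gives a
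polynomial $H$ of degree at most three, with real coefficients in $\cM$, such that
\[
H(\xi)=e^{-ih\om}QW,\qquad\xi H'(\xi)=e^{-ih\om}QV .
\]
Its coefficients are bounded by an absolute constant, because
$|\xi-\bar\xi|\ge1$. Thus $e^{ih\om}Q^*H(\xi e^{is})=W+isV+O(s^2)$ for all real
$s$. By \eqref{quad}, $|H(\xi e^{is})|\le1+Cs^2$, with $C$ independent of
$\sigma$. Fix $\sigma$ so that $4C\sigma^2\le\kappa$. Then
$|H(e^{ip\theta})|\le1+\kappa\tau^2$. Define
\[
B(e^{i\theta})=e^{ih\theta}\psi(\theta)^2H(e^{ip\theta}).
\]
Its coefficients are real and its exponents lie in
$[h-4\nu,\,h+4\nu+3p]\subset[0,n]$. So $B\in\cV_n$. On $[0,\pi]$ we have
$|B|\le\psi$ and $|B'|\le Cn\psi$, as required.

Finally, $J_\om B=(W,Y)$ with $Y=(h/n)W+(p/n)V$. Let $\cA_\om$ be the set of these
pairs. Since $p/n\ge\sigma$, the volume bound follows from \eqref{count}. For
large $n_0$,
\[
D(W)\le\gamma\ep,\qquad\re\tr W\ge m(1-\tfrac32\gamma),\qquad
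\re\tr Y\ge m(1-4\gamma).
\]
Hence $\ell(W,Y)\ge1+\ep-4\gamma\ep>t_0$.
\end{proof}

The next lemma makes room for such a peak at a bounded cost in volume.

\begin{lemma}\label{room}
Let $\cK$ be an origin-symmetric compact convex set, with volume taken in its
linear span, and let $N$ be a seminorm. If $\nu$ translates of $\{N\le\beta\}$
cover $\cK$, then
\[
\vol(\cK\cap\{N\le\beta\})\ge\nu^{-1}\vol\cK .
\]
If moreover $\beta=\frac12$ and $N\le1$ on $\cK$, then for $0\le s\le\frac12$,
\[
\vol(\cK\cap\{N\le1-s\})\ge\nu^{-2s}\vol\cK .
\]
\end{lemma}

\begin{proof}
Some translate meets $\cK$ in a convex set $S$ with $\vol S\ge\nu^{-1}\vol\cK$,
and $\frac12(S-S)\subset\cK\cap\{N\le\beta\}$. This gives the first bound. For the
second, apply the Brunn--Minkowski inequality to
\[
(1-2s)\cK+2s\big(\cK\cap\{N\le\tfrac12\}\big)\subset\cK\cap\{N\le1-s\}.\qedhere
\]
\end{proof}

Let $\ep\le\ep_0$, and let $\Gamma\subset(0,\pi)$ be a finite nonempty set with
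$n\sin\om\ge n_0$ for all $\om\in\Gamma$. Put
\[
\Lambda(\Delta)=\max_{\om\in\Gamma}|\ell_\om(\Delta)|,\qquad
\cK_t=\{\Delta\in\cB:\Lambda(\Delta)\le t\}.
\]
For $\om\in\Gamma$, the map $J_\om$ is onto $\cM^2$ by Lemma \ref{bump}. Let
$\vol_\om$ be the translation invariant measure on its fibers, normalized so that
$\vol S=\int\vol_\om(S\cap J_\om^{-1}x)\,dx$.

\begin{lemma}\label{fiber}
There are $A,c>0$ such that the following holds whenever the points of $\Gamma$
are at least $A\sqrt\ep/n$ apart. Let $\om\in\Gamma$, $x\in\cA_\om$ and
$t=\ell(x)$. Then
\[
\vol_\om\big\{\Delta\in\cB:J_\om\Delta=x,\
|\ell_{\om'}(\Delta)|<t\text{ for }\om'\in\Gamma\setminus\{\om\}\big\}
\ge c\,\vol_\om(\cK_t\cap\ker J_\om).
\]
\end{lemma}

\begin{proof}
Note that $t>1$. Take $B$ from Lemma \ref{bump} with $J_\om B=x$, and keep the
notation $\tau=n|\theta-\om|$. For $l\ge1$, let
$I_l=\{\theta\in[0,\pi]:l\le\tau\le l+1\}$. For each of the finitely many nonempty
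$I_l$, define the seminorm
\[
N_l(\Delta)=\max\Big\{\sup_{\theta\in I_l}|\Delta(e^{i\theta})|,\
\max_{\om'\in\Gamma\cap I_l}\frac{|\ell_{\om'}(\Delta)|}{t}\Big\}.
\]
Then $N_l\le1$ on $\cK_t$, and $N_l(B)\le C_2/l^2$ for a constant $C_2$. Fix an
integer $L$ with $2C_2/L^2\le\frac12$. Put
\[
N_0(\Delta)=\sup_{-L\le u\le L}|F_\om''(iu)|,\qquad
\beta=\frac{\kappa}{1+\kappa L^2}.
\]

In the variable $n\theta$, each of these seminorms is bounded by a constant times
the $C^2$ norm on at most two intervals of bounded length. By Bernstein's
inequality and the Arzel\`a--Ascoli theorem, there is a constant $\nu$ such that
$\cB$ is covered by $\nu$ translates of $\{N_0\le\beta\}$, and also by $\nu$
translates of $\{N_l\le\frac12\}$ for each $l\ge1$.

Starting from $\cK_t\cap\ker J_\om$, impose one after another the constraints
\[
N_0\le\beta,\qquad N_l\le1-2C_2/l^2\quad(l\ge L).
\]
Every intermediate set is symmetric and convex, so Lemma \ref{room} applies at
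each step. The final set $\mathcal C$ retains at least the fraction
$\nu^{-1-4C_2\sum l^{-2}}$ of the volume, which is a positive constant.

It remains to check that $\Delta=\tilde\Delta+B$ lies in the set of the statement
for every $\tilde\Delta\in\mathcal C$. Clearly $J_\om\Delta=x$. For $l\ge L$ we
have $N_l(\Delta)<1$, which gives the required bounds at all frequencies with
$\tau\ge L$. For $\tau\le L$, Taylor's formula and $J_\om\tilde\Delta=0$ give
$|\tilde\Delta(e^{i\theta})|\le\beta\tau^2/2$, while
$|B(e^{i\theta})|\le1-\beta\tau^2$. Therefore
\[
|\Delta(e^{i\theta})|\le1-\beta\tau^2/2\qquad(\tau\le L).
\]
Since the coefficients are real, these bounds on $[0,\pi]$ show that
$\Delta\in\cB$. A point $\om'\ne\om$ of $\Gamma$ with $\tau\le L$ has
$\tau\ge A\sqrt\ep$, so
\[
|\ell_{\om'}(\Delta)|\le1-\beta A^2\ep/2+\ep .
\]
With $A=\sqrt{2/\beta}$ the right side equals $1$, which is less than $t$.
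\end{proof}

\begin{lemma}\label{void}
Let $\Gamma$ be as in Lemma \ref{fiber}, with $\#\Gamma$ points, and put
\[
\cS=\{\Delta\in\cB:\ell_\om(\Delta)\le1+\ep-\delta\ep
\text{ for all }\om\in\Gamma\}.
\]
Then $\vol\cS\le\exp(-c\,\#\Gamma\,\ep^{2m})\vol\cB$.
\end{lemma}

\begin{proof}
The set $\cS$ is convex, and $\ell_\om\ge-1-\ep$ on it. Hence
$\frac12(\cS-\cS)\subset\cK_{t_0}$, and so $\vol\cS\le\vol\cK_{t_0}$.

The function $Z(t)=\vol\cK_t$ is positive and continuous for $t>0$. It is the
distribution function of $\Lambda$ under Lebesgue measure on $\cB$. Thus
\begin{equation}\label{log}
\ln\frac{\vol\cB}{Z(t_0)}=\int_{t_0}^{1+\ep}\frac{dZ(t)}{Z(t)}
=\int_{\cB\setminus\cK_{t_0}}\frac{d\Delta}{Z(\Lambda(\Delta))}.
\end{equation}
For $\om\in\Gamma$, let $T_\om$ be the set of $\Delta\in\cB$ with
$J_\om\Delta\in\cA_\om$ and $|\ell_{\om'}(\Delta)|<\ell_\om(\Delta)$ for all other
$\om'\in\Gamma$. These are disjoint subsets of $\cB\setminus\cK_{t_0}$, and
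$\Lambda=\ell_\om$ on $T_\om$.

The central fiber of $\cK_t$ is the largest, and $J_\om\cB$ lies in a fixed
bounded set. So $Z(t)\le C\vol_\om(\cK_t\cap\ker J_\om)$. Lemmas \ref{fiber} and
\ref{bump} now give
\[
\int_{T_\om}\frac{d\Delta}{Z(\Lambda(\Delta))}
=\int_{\cA_\om}\frac{\vol_\om(T_\om\cap J_\om^{-1}x)}{Z(\ell(x))}\,dx
\ge c\vol\cA_\om\ge c\ep^{2m}.
\]
Sum over $\om\in\Gamma$ and use \eqref{log}.
\end{proof}

\subsection{Completion of the Proof}

Take $\delta$ and $C_1$ from Lemma \ref{cert}, applied with $2R$ in place of $R$.
Since $\eta\le R-1$, we can put $\ep=c_1\eta$ with a constant $c_1$ so small that
$C_1\ep\le\eta$ and $\ep\le\min(\delta,\ep_0,1/16)$. Consider the interval
\[
[\om_*+\sqrt\ep,\ \om_*+2\sqrt\ep]\ \text{ if }\om_*\le\pi/2,\qquad
[\om_*-2\sqrt\ep,\ \om_*-\sqrt\ep]\ \text{ otherwise}.
\]
On it, $\sin\om\ge\sqrt\ep/2$. If $\eta\ge Cn^{-2}$ with $C$ large, then
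$n\ge1/\delta$ and $n\sin\om\ge n_0$ throughout the interval. The interval
contains a set $\Gamma$ of at least $n/A$ points spaced $A\sqrt\ep/n$ apart. By
Lemma \ref{void},
\[
\Pr\{\boldsymbol\Delta\in\cS\}\le\exp(-cn\eta^{2m}).
\]

Suppose $\boldsymbol\Delta\notin\cS$. By Lemma \ref{cert},
$\rho\boldsymbol\Delta$ is destabilizing for all $\rho\in[1+\eta,2R]$. Moreover,
$1<\ell_\om(\boldsymbol\Delta)\le(1+\ep)\|\boldsymbol\Delta\|$ for some $\om$, so
$\frac12\le\|\boldsymbol\Delta\|\le1$. Hence
$\rho U=(\rho/\|\boldsymbol\Delta\|)\boldsymbol\Delta$ is destabilizing for all
$\rho\in[1+\eta,R]$. This proves both assertions of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{collapse}}

Every filter of norm less than $r_*$ is stabilizing. Therefore
$\sP(\rho)\ge\min(1,r_*/\rho)$ for all $\rho$, and $\bP(\rho)=1$ for $\rho<r_*$.
This gives all the lower bounds. For $r_*\le r\le R$, Theorem \ref{main} yields
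\[
\frac{r\sP(r)}{r_*}\le1+Cn^{-2}+\int_0^\infty e^{-cn\eta^{2m}}d\eta
\le1+Cn^{-1/(2m)}.
\]
For the margins, take $R=2r_*/(1-\alpha)$ and $\eta=C_\alpha n^{-1/(2m)}$. If
$C_\alpha$ is large, then for all large $n$ the last bound and Theorem \ref{main}
give
\[
\sP\Big(\frac{(1+\eta)r_*}{1-\alpha}\Big)<1-\alpha,\qquad
\bP\big((1+\eta)r_*\big)<1-\alpha .
\]
The upper bounds follow, since $\underline{\sP}$ and $\underline{\bP}$ are
non-increasing. \qed

\section{Proof of Theorem \ref{sharp}}

The only possible nonzero eigenvalue of $M(z)X$ is $g(z)x^TXx$. So
$\mu(M(z))=|g(z)|$ and $r_*=1$. We use the notation of Appendix A with
$z_*=e^{i\om_*}$, $Q=\overline{g(z_*)}\,I$ and $v_j=e_j$. After enlarging $C$, we
may assume that $\eta$ is small, and hence that $n\ge1/\eta$ is large.

First, $J_\om\boldsymbol\Delta$ has a density bounded by a constant, uniformly for
$\om$ near $\om_*$. Indeed, apply Lemma \ref{fiber} with $\delta=\frac14$,
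$\ep=\ep_0$ and $\Gamma=\{\om\}$. In this case
$\cK_t\cap\ker J_\om=\cB\cap\ker J_\om$. Integration over $x\in\cA_\om$ gives
$\vol\cB\ge c\vol_\om(\cB\cap\ker J_\om)$, and no fiber of $\cB$ is larger than
the central one.

Now let $\Delta\in\cB$, and suppose that $\rho\Delta$ is destabilizing for some
$\rho\in[0,1+\eta]$. By the argument principle and conjugate symmetry, there are
$\rho'\in(0,\rho]$ and $\theta\in[0,\pi]$ with
\[
\rho'g(e^{i\theta})\,x^T\Delta(e^{i\theta})x=1 .
\]
Then $|g(e^{i\theta})|\ge1-\eta$, so $|\theta-\om_*|\le C\sqrt\eta$. The number
\[
y=x^TF_\theta(0)x=\frac{g(z_*)}{\rho'g(e^{i\theta})}
\]
has modulus in $[1-\eta,1]$ and argument $O(\sqrt\eta)$. Hence
$D(F_\theta(0))=1-\re y\le C\eta$.

The functions $f_j(u)=1-\re\,e_j^TF_\theta(iu)e_j$ are nonnegative on $\mathbb R$,
and $|f_j''|\le1$. Consequently $(f_j')^2\le2f_j$. Since $f_j(0)\le C\eta$, we get
$f_j\le C\eta$ and $|f_j'|\le C\sqrt\eta$ for $|u|\le\sqrt\eta$.

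Cover the band $|\om-\om_*|\le C\sqrt\eta$ by a grid of spacing $\sqrt\eta/n$,
which has $O(n)$ points. At the grid point $\om$ nearest to $\theta$, the pair
$(W,Y)=J_\om\Delta$ satisfies
\[
|W|,|Y|\le1,\qquad D(W)\le C\eta,\qquad
|\im e_j^TYe_j|\le C\sqrt\eta\quad(1\le j\le k).
\]
By \eqref{small} and the count in \eqref{count}, these conditions define a set of
volume at most $C\eta^{2m}$. The density bound and a union bound give
\begin{equation}\label{upper}
\Pr\{\rho\boldsymbol\Delta\text{ is destabilizing for some }\rho\in[0,1+\eta]\}
\le Cn\eta^{2m}.
\end{equation}

The event $\|\boldsymbol\Delta\|\ge1-\eta$ is independent of $U$. It has
probability $1-(1-\eta)^d\ge\frac12$, because $\eta\ge1/n$. On this event, every
$\rho U$ with $\rho\le1+\eta$ equals $\rho''\boldsymbol\Delta$ with
$\rho''\le1+4\eta$. So \eqref{upper}, with $4\eta$ in place of $\eta$, proves the
first assertion.

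Finally, fix $\alpha$ and take $\eta=c_\alpha n^{-1/(2m)}$, with $c_\alpha$ so
small that the bound just proved and \eqref{upper} are both at most
$\min(\alpha,\frac12)$. For large $n$ we have $\eta\ge1/n$, and \eqref{upper}
gives $r^{\mathrm u}_\alpha\ge1+\eta$. Also,
\[
\sP(\rho)\ge\frac{1+\frac12\min(\rho-1,\eta)}{\rho}\qquad(\rho\ge1),
\]
and the right side decreases in $\rho$. Thus
$\underline{\sP}(r)\ge(1+\eta/2)/r$ for $r\ge1+\eta$. It follows that
$(1-\alpha)r^{\mathrm s}_\alpha\ge1+\eta/2$ for large $n$. Theorem \ref{collapse}
supplies the matching upper bounds. \qed

\begin{thebibliography}{11}

\bibitem{And} T. W. ANDERSON, ``The integral of a symmetric unimodal function over
a symmetric convex set and some probability inequalities,'' {\it Proceedings of
the American Mathematical Society}, vol. 6, pp. 170--176, 1955.

\bibitem{BLT} B. R. BARMISH, C. M. LAGOA, AND R. TEMPO, ``Radially truncated
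uniform distributions for probabilistic robustness of control systems,'' {\it
Proceedings of the American Control Conference}, pp. 853--857, 1997.

\bibitem{CZA} X. CHEN, K. ZHOU, AND J. L. ARAVENA, ``A statistical theory for the
analysis of uncertain systems,'' arXiv:0707.0823, 2007.

\bibitem{CZA2} X. CHEN, K. ZHOU, AND J. L. ARAVENA, ``Probabilistic robustness
analysis --- Risks, complexity and algorithms,'' arXiv:0707.0828, 2007.

\bibitem{Doyle} J. C. DOYLE, ``Analysis of feedback systems with structured
uncertainties,'' {\it IEE Proceedings, Part D}, vol. 129, pp. 242--250, 1982.

\bibitem{Gardner} R. J. GARDNER, ``The Brunn--Minkowski inequality,'' {\it
Bulletin of the American Mathematical Society}, vol. 39, pp. 355--405, 2002.

\bibitem{LSB} C. M. LAGOA, M. SZNAIER, AND B. R. BARMISH, ``An algorithm for
generating transfer functions uniformly distributed over $H_\infty$ balls,'' {\it
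Proceedings of the IEEE Conference on Decision and Control}, pp. 5038--5043, 2001.

\bibitem{NS} F. NAZAROV AND M. SODIN, ``On the number of nodal domains of random
spherical harmonics,'' {\it American Journal of Mathematics}, vol. 131,
pp. 1337--1357, 2009.

\bibitem{SZ} R. SALEM AND A. ZYGMUND, ``Some properties of trigonometric series
whose terms have random signs,'' {\it Acta Mathematica}, vol. 91, pp. 245--301,
1954.

\bibitem{SLM} M. SZNAIER, C. M. LAGOA, AND M. C. MAZZARO, ``An algorithm for
sampling subsets of $H_\infty$ with applications to risk-adjusted performance
analysis and model (in)validation,'' {\it IEEE Transactions on Automatic Control},
vol. 50, pp. 410--416, 2005.

\bibitem{YZ} O. YAKIR AND O. ZEITOUNI, ``The minimum modulus of Gaussian
trigonometric polynomials,'' arXiv:2006.08943, 2020.

\end{thebibliography}
\end{document}
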